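# Continuous Mean Field Games with Local Density Dependence and Degenerate Noise Can Have No Approximate Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep reinforcement learning methods now target mean field games (MFGs) in continuous spaces whose rewards or dynamics depend on the population density at the player's location. We show that, when the noise is degenerate, such a game need not have any policy of small exploitability. Our first example has smooth data, three state coordinates and two transitions. Its dynamics do not depend on the population, and its rewards are strongly concave in the action and affine and nonincreasing in the density. Yet the exploitability of every policy exceeds a positive constant. If the dynamics may also depend on the density, this constant can be arbitrarily close to the full range of the payoff. Adding noise of size $\sigma$ to the remaining coordinates of the first example restores an equilibrium. For small $\sigma$, however, accurate policies and density models must then have Lipschitz constants of order at least $1/\sigma$, and this order is attained. The examples are necessarily non-monotone.

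## 1 Introduction

Congestion is naturally modeled through the value $\mu_t(x)$ of the population density at a player's own state. Magnino, Shao, Wu, Shen and Laurière [1] proposed DEDA-FP, a deep fictitious play method for continuous, non-stationary MFGs with general dynamics and rewards, including this local dependence. It learns an average policy together with a normalizing flow from which the density can be read.

Their theory covers less than their algorithm. The exploitability bound [1, Theorem 1] assumes that payoffs are Lipschitz for the Wasserstein distance, and local rewards need not be. Existence of an equilibrium is assumed, with the expectation that continuity and Schauder's theorem should provide it [1, App. A].

We ask how far such guarantees can be extended to local dependence. In general they cannot be, for any algorithm, because **there may be no approximate equilibrium to learn**.

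> **Contributions.**
>
> - **No approximate equilibrium.** We construct a smooth, crowd-averse game with population-independent dynamics and degenerate noise in which exploitability is bounded away from zero (Theorem 1).
> - **The largest possible gap.** With density-dependent dynamics, degenerate noise and payoffs in $[0,1]$, the least exploitability can be arbitrarily close to $1$ (Theorem 2).
> - **Misleading certificates.** The first game has exact best responses to density models of arbitrarily small Wasserstein error (Corollary 1).
> - **A sharp bound with nondegenerate noise.** With small added noise $\sigma$, solving the first game requires policies and density models with Lipschitz constant of order $1/\sigma$ (Theorem 3).

### 1.1 Related Work

Existence in discrete time is classical when the data are continuous for weak convergence of the population law [2, 3]. For local couplings with degenerate diffusion in continuous time, weak solutions exist under a convex variational structure [4]. We know of no earlier finite-horizon MFG without common noise that is continuous in the local density and has no approximate equilibrium.

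The closest results concern Bayesian games. Simon [5] gave a game with no measurable equilibrium, and Hellman [6] gave one with no measurable profile that is approximately optimal type by type. Simon and Tomkowicz [7] excluded profiles that are approximately optimal *on average*, which is the analogue of small exploitability. We borrow their central idea: a non-amenable interaction can force oscillation at every scale, and this contradicts measurability.

Their game lives on an infinite product space, and their proof uses two independent shift maps. Two nonsingular integer maps of a torus are never independent, so we need a different argument. We must also produce the interaction through a single density value, which each player both feels and contributes to.

Our expansion estimate uses shears in the manner of Margulis and Gabber–Galil [8]. We also use random hyperplanes [9] and random Fourier features [10]. Lipschitz maps without approximate fixed points exist on every noncompact closed convex subset of a Banach space [11], but that theorem does not give maps of the local form needed here.

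## 2 Continuous MFGs with local dependence

**Notations.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(t)=e^{2\pi it}$, and let $\operatorname{clip}$ be the projection onto $[-1,1]$. Nonsingular integer matrices act on $\mathbb T^2$ and preserve Lebesgue measure. For a scalar or vector function $f\in L^2(\mathbb T^2)$, put

$$\Delta_hf=f(\cdot+h)-f,\qquad \omega_f(\eta)=\max_{|h|\le\eta}\|\Delta_hf\|_2 .$$

The function $\omega_f$ is continuous, vanishes at $0$, and satisfies $\omega_f(N\eta)\le N\omega_f(\eta)$ for integers $N\ge1$. Averaging over $h\in[-\frac12,\frac12]^2$ gives

$$2\operatorname{Var}f\le\omega_f(1)^2.\tag{1}$$

**Dynamics.** The state space $\mathcal X$ is a product of circles and finite unions of compact intervals. The action space is $\mathcal A=[-1,1]$. Given a flow of densities $\boldsymbol\mu=(\mu_t)_{t\le N_T}$, a player starts from the fixed law $\mu_0$ and moves by $x_{t+1}\sim P_t(\cdot\mid x_t,a_t,\mu_t(x_t))$.

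**Policies.** Policies are measurable and may be randomized and history-dependent. In particular, they include mixtures over a buffer of past best responses. The flow generated when everyone uses $\pi$ is $\boldsymbol\mu^\pi$.

**Rewards.** The payoff is

$$J(\pi,\boldsymbol\mu)=\mathbb E\sum_{t=0}^{N_T}r_t(x_t,a_t,\mu_t(x_t)).$$

We write $m$ for the last argument of $r_t$ and $P_t$. In all our games the state of every player, including a deviating one, has a bounded density. Changing $\mu_t$ on a null set therefore changes nothing.

**Nash equilibrium.** Following [1], the tractable exploitability of $\pi$ against a density model $\boldsymbol G$ and its true exploitability are

$$\widehat{\mathcal E}(\pi,\boldsymbol G)=\sup_{\pi'}J(\pi',\boldsymbol G)-J(\pi,\boldsymbol G),\qquad \mathcal E(\pi)=\widehat{\mathcal E}(\pi,\boldsymbol\mu^\pi).$$

An equilibrium is a policy with $\mathcal E(\pi)=0$. We write $d_{L^1}$ and $d_W$ for the maximum over time of the $L^1$ and $W_1$ distances between flows.

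## 3 Constructing games without approximate equilibria

We first build feedback rules that no measurable function can approximately satisfy. We then realize them as best responses.

### 3.1 Feedback rules on the torus

A **rule of dimension $D$** consists of nonsingular integer $2\times2$ matrices $T_1,\dots,T_n$ and trigonometric polynomials $\theta_0:\mathbb T^2\to\mathbb R$ and $\theta_1,\dots,\theta_n:\mathbb T^2\to\mathbb R^D$. For measurable $u:\mathbb T^2\to\mathbb R^D$ with $|u|\le1$, define

$$\phi_u(z)=\theta_0(z)+\sum_{i=1}^n\langle\theta_i(z),u(T_iz)\rangle,\qquad \Theta=1+\sum_{i=1}^n\|\theta_i\|_\infty .$$

**Proposition 1.** *There is a rule of dimension $1$ such that $\|u-\operatorname{clip}\phi_u\|_2>\tau_0:=10^{-5}$ for every such $u$.*

**Proposition 2.** *For all integers $D,H\ge1$ and all $\tau\in(0,1)$, there is a rule of dimension $D$ such that, for every such $u$ and every integer $j$ with $1\le|j|\le H$,*

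$$\Big|\int_{\mathbb T^2}u(z)\,\mathrm e(j\phi_u(z))\,dz\Big|\le25\tau .$$

The proofs are in App. A. They look at the first scale on which $u$ oscillates by a prescribed small amount. The matrices spread that oscillation over most of the torus, and the coefficients amplify it. The output then oscillates on a scale where $u$ is still almost constant.

### 3.2 A crowd-averse game

Fix the rule of Proposition 1, let $T_0=I$, and set

$$p=\frac1{5(n+1)},\quad\alpha=\frac p4,\quad\lambda=\frac{\tau_0p}{8\Theta},\quad\beta=\frac\lambda\Theta,\quad\kappa=\alpha\beta\lambda p,\quad\gamma=\frac{\tau_0\kappa}{16}.$$

**States.** Call $I_i=[10i-4,10i+4]$ lane $i$, and let $\mathcal X=\mathbb T^2\times\bigcup_{i=0}^nI_i$. A state is $(z,s)$, and $\ell(s)$ is its lane. Fix a smooth even probability density $\chi\le1$ supported in $[-1,1]$, and put $\chi_i=\chi(\cdot-10i)$. The initial density is $\mu_0(z,s)=\chi(s)$, and $N_T=2$.

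**Noise.** Choose a smooth probability density $\rho\le1$ supported in $\bigcup_{i=0}^n[10i-3,10i+3]$ such that, for $|s|\le2$,

$$\rho(s)=p+\gamma s,\qquad\rho(10i+s)=p+\alpha s\quad(1\le i\le n).$$

This is possible because the prescribed pieces are positive and have total mass $4/5$.

**Dynamics.** For $\sigma\in[0,1]$, the game $\Gamma_\sigma$ has transitions

$$z_{t+1}=T_{\ell(s_t)}z_t+\sigma\zeta_t,\qquad s_{t+1}=a_t+\epsilon_t .$$

The noises are independent, $\epsilon_t$ has density $\rho$, and $\zeta_t$ has a fixed smooth even density supported in the unit disc.

**Rewards.**

$$
\begin{aligned}
r_0&=\kappa\big(\theta_0(z)a-\tfrac12a^2\big),\\
r_1&=-\tfrac12\Big(a-\beta\sum_{i=1}^n\theta_i(z)\chi_i(s)\Big)^2-\gamma^{-1}(1+a)\chi_0(s)\,(m-\rho(s)),\\
r_2&=-\tfrac12a^2-\lambda\alpha^{-2}\chi_1(s)\,(m-\rho(s)).
\end{aligned}
$$

All data are smooth. Each reward is a strongly concave quadratic in $a$, and is affine and nonincreasing in $m$.

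**Theorem 1 (No approximate equilibrium).** *In $\Gamma_0$, every policy generates densities bounded by $1$, and $\inf_\pi\mathcal E(\pi)>0$.*

The proof is in App. B. The mean first action $u(z)$ leaves a faint trace in the density of lane $0$. Players in that lane react strongly and copy $u$ into the final density. Players in lane $i$ move to $T_iz$ and meet the copy there. Anticipating this, a player's best first action is close to $\operatorname{clip}\phi_u(z)$, and Proposition 1 applies.

**Remark 1.** Changing each reward by at most $\delta$ on $\{0\le m\le1\}$ changes $\mathcal E$ by at most $6\delta$. The conclusion therefore holds on an open set of rewards, including rewards strictly decreasing in $m$.

**Remark 2.** The example can be put in the Euclidean form used in [1]. It then has a time-independent reward and dynamics $x_{t+1}=x_t+b_t(x_t)+(a_t+\epsilon_t)e_4$ on $\mathbb R^4$, with $b_t$ smooth. See App. B.

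### 3.3 A game with the largest possible gap

**Theorem 2.** *For every $\varepsilon\in(0,\frac1{10})$ there is a game with four state coordinates, degenerate noise and $N_T=2$ that has the following properties. Its kernels are Lipschitz in $(x,a,m)$ for $W_1$. Its only nonzero reward is a smooth function $r_2(x,m)\in[0,1]$. Every policy satisfies*

$$J(\pi,\boldsymbol\mu^\pi)\le6\varepsilon,\qquad\sup_{\pi'}J(\pi',\boldsymbol\mu^\pi)\ge1-2\varepsilon .$$

*In particular, $\mathcal E(\pi)\ge1-8\varepsilon$.*

Thus the trivial bound $\mathcal E\le1$ is the best guarantee valid over this class. The construction uses Proposition 2 and is given in App. C.

## 4 On the limits of DEDA-FP

The analysis in [1] assumes that $J$ is Lipschitz in the flow and that the flow is Lipschitz in the Markov policy. Flows are compared in $d_W$, and policies in

$$d_\Pi(\pi,\pi')=\max_t\int W_1\big(\pi_t(\cdot|x),\pi_t'(\cdot|x)\big)\,dx.$$

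For local rewards it is natural to replace $d_W$ by $d_{L^1}$, which the likelihood loss of the normalizing flow controls through Pinsker's inequality.

**Corollary 1.** *The game $\Gamma_0$ has the following properties.*

1. *Both Lipschitz assumptions of [1] hold with $d_{L^1}$ in place of $d_W$.*
2. *For some $c>0$, every pair $(\pi,\boldsymbol G)$ satisfies $\widehat{\mathcal E}(\pi,\boldsymbol G)+d_{L^1}(\boldsymbol G,\boldsymbol\mu^\pi)\ge c$.*
3. *For every $\delta>0$, some pair satisfies $\widehat{\mathcal E}(\pi,\boldsymbol G)=0$ and $d_W(\boldsymbol G,\boldsymbol\mu^\pi)\le\delta$.*

So the $L^1$ assumptions cannot yield a vanishing exploitability bound. The Wasserstein diagnostics, meanwhile, can report success in a game with no approximate solution. The original Wasserstein assumption on $J$ fails in $\Gamma_0$, so this does not contradict [1, Theorem 1].

With nondegenerate noise, the obstruction becomes a lower bound on spatial resolution. Let $\bar a(z,s)$ be the mean action of $\pi$ at time $0$. Below, $\Delta_h$ acts on $z$.

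**Theorem 3 (Sharp dependence on the noise).** *There are $c,C,\sigma_0>0$ such that the following hold in $\Gamma_\sigma$ for all $0<\sigma\le\sigma_0$.*

1. *There is a deterministic equilibrium whose feedback maps and densities are $C/\sigma$-Lipschitz.*
2. *If $\widehat{\mathcal E}(\pi,\boldsymbol G)+d_{L^1}(\boldsymbol G,\boldsymbol\mu^\pi)\le c$, then some $h$ with $|h|\le\sigma$ satisfies*
$$\|\Delta_hG_1\|_{L^1(\mathcal X)}\ge c,\qquad\|\Delta_h\bar a\|_{L^1(\mathcal X)}\ge c .$$
*Hence the Lipschitz constants of $G_1$ and $\bar a$ are at least $c/(|\mathcal X|\sigma)$.*

The rewards, initial law and drift of $\Gamma_\sigma$ do not depend on $\sigma$. The equilibrium condition alone forces the fine oscillations.

Our last statement shows which features of Theorem 1 are needed. Its proof uses standard fixed point, potential and monotonicity arguments.

**Proposition 3.** *Suppose the kernels are weakly continuous and independent of $m$, the rewards are continuous, and all policies generate densities with a common bound.*

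1. *If the kernels have continuous transition densities, an equilibrium exists.*
2. *If $J(\pi,\boldsymbol\mu^\pi)+J(\pi',\boldsymbol\mu^{\pi'})\le J(\pi',\boldsymbol\mu^\pi)+J(\pi,\boldsymbol\mu^{\pi'})$ for all $\pi,\pi'$ (Lasry–Lions monotonicity), an equilibrium exists.*
3. *If $r_t=r_t^0(x,a)+f_t(x,m)$ for $1\le t<N_T$, then $\inf_\pi\mathcal E(\pi)=0$. This covers every game with $N_T=1$.*

In this class, Theorem 1 therefore uses the shortest possible horizon and the fewest possible non-separable rewards. The results of this section are proved in Apps. D and E.

## 5 Conclusion and Limitations

**Conclusions.** Smoothness, crowd aversion and strong concavity in the action do not ensure that a continuous MFG with local dependence can be solved even approximately. A general guarantee needs further structure, such as monotonicity, separability or nondegenerate noise. If it relies on noise alone, it must allow policies and densities that vary at the scale of that noise.

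**Limitations and future work.** The games are designed examples, and we claim no failure on the benchmarks of [1]. The number of lanes is very large, the noise $\rho$ is multimodal, and the gap in Theorem 1 is very small. The Lipschitz constants in Theorem 2 depend on $\varepsilon$. We have not determined the smallest dimension in which the phenomenon occurs.

## A Proofs of Propositions 1 and 2

Let $q$ be a prime, $n=q^2$, and $U=\begin{pmatrix}1&1/q\\0&1\end{pmatrix}$. Let $M_1,\dots,M_n$ be the matrices $U^j(U^\top)^l$ with $0\le j,l<q$. Each has determinant $1$ and satisfies $\|M_i\|,\|M_i^{-1}\|\le3$, and $q^2M_i$ is an integer matrix.

Write $B_r$ for the disc of radius $r$ about $0$. For $u:\mathbb T^2\to\mathbb R^D$ with $|u|\le1$, define

$$X(w)=\big(1,\;n^{-1/2}u(q^2M_1w),\dots,n^{-1/2}u(q^2M_nw)\big)\in\mathbb R^{nD+1}.$$

Then $1\le|X|\le\sqrt2$.

**Lemma 1 (Expansion).** *If $f\in L^2(\mathbb T^2\times\mathbb R^2)$ and $\int f(w,h)\,dw=0$ for almost every $h$, then*

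$$\Big\|\frac1n\sum_if(q^2M_iw,M_ih)\Big\|_2\le\frac2{\sqrt q}\|f\|_2 .$$

*Proof.* Take Fourier coefficients in $w$ and extend them by zero to $\Xi=\mathbb Q^2\setminus\{0\}$. For $M\in SL_2(\mathbb Q)$, the operator $R_MF(\xi,h)=F(M^{-\top}\xi,Mh)$ is unitary on $L^2(\Xi\times\mathbb R^2)$, and $R_{MM'}=R_{M'}R_M$. The coefficient of $f(q^2M_iw,M_ih)$ at frequency $q^2\xi$ is $R_{M_i}\hat f(\xi,h)$. It thus suffices to bound $\|A'A\|$, where

$$A=\frac1q\sum_{j=0}^{q-1}R_{U^j},\qquad A'=\frac1q\sum_{l=0}^{q-1}R_{(U^\top)^l}.$$

Let $|\cdot|_q$ be the $q$-adic absolute value, and let $\Omega=\{\xi\in\Xi:|\xi_2|_q\le|\xi_1|_q\}$. For $\xi\in\Omega$ and $0<|j|<q$, we have $|\xi_2-j\xi_1/q|_q=q|\xi_1|_q$. Hence the $q$ sets $(U^\top)^{-j}\Omega$ are disjoint. By Cauchy–Schwarz,

$$\|1_\Omega AF\|\le\frac1q\sum_j\|1_{(U^\top)^{-j}\Omega}F\|\le q^{-1/2}\|F\|.$$

Likewise the $q$ sets $U^l\Omega^c$ are disjoint. They support the $q$ terms of $A'1_{\Omega^c}F$, so $\|A'1_{\Omega^c}\|\le q^{-1/2}$. Now write $A'A=A'(1_\Omega A)+(A'1_{\Omega^c})A$ and use $\|A\|,\|A'\|\le1$. ∎

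**Lemma 2 (Spreading).** *Let $\varepsilon,\tau\in(0,1)$ and $q\ge144\varepsilon^{-5}\tau^{-2}$. Suppose $\omega_u(\eta)=\tau$, and put $r=\eta/(3q^2)$. For $(w,h)$ uniform on $\mathbb T^2\times B_r$,*

$$\mathbb P\big(|\Delta_hX(w)|\le\varepsilon\tau\big)\le141\varepsilon .$$

*Proof.* Rescale so that $h$ is uniform on $B_{\eta/3}$, and set

$$S(w,h)=|\Delta_{h/q^2}X(w)|^2=\frac1n\sum_i|\Delta_{M_ih}u(q^2M_iw)|^2,\qquad\bar S(h)=\int S(w,h)\,dw .$$

*Concentration.* Apply Lemma 1 to

$$f(w,h)=\big(|\Delta_hu(w)|^2-\|\Delta_hu\|_2^2\big)1_{|h|\le\eta}.$$

Since $|\Delta_hu|\le2$, we have $\|f\|_2^2\le4\tau^2|B_\eta|$. Since $M_iB_{\eta/3}\subset B_\eta$, it follows that $\mathbb E|S-\bar S|^2\le144\tau^2/q$. Chebyshev's inequality gives

$$\mathbb P(|S-\bar S|\ge\varepsilon^2\tau^2)\le\varepsilon.$$

*Size of the mean.* For $\xi\in\mathbb Z^2\setminus\{0\}$, let $b_\xi=\min(1,\eta|\xi|)$. Parseval's identity gives

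$$\tau^2\le4\pi^2\sum_\xi|\hat u(\xi)|^2b_\xi^2,\qquad\bar S(h)\ge\frac{16}n\sum_{i,\xi}|\hat u(\xi)|^2\operatorname{dist}(\xi\cdot M_ih,\mathbb Z)^2 .$$

The variable $\xi\cdot M_ih$ has density at most $1/a$ on $[-a,a]$, where $a=|M_i^\top\xi|\eta/3\ge b_\xi/9$. It lies within $d$ of an integer with probability at most $2d(2a+1)/a\le22d/b_\xi$.

Call $(i,\xi)$ bad if this happens for $d=\pi\varepsilon b_\xi$. Each pair is bad with probability at most $70\varepsilon$. By Markov's inequality, with probability at least $1-140\varepsilon$ the bad pairs carry at most half of the total weight $\frac1n\sum_{i,\xi}|\hat u(\xi)|^2b_\xi^2$. On that event,

$$\bar S\ge8\pi^2\varepsilon^2\sum_\xi|\hat u(\xi)|^2b_\xi^2\ge2\varepsilon^2\tau^2 .$$

Combining the two estimates proves the lemma. ∎

**Lemma 3 (Gaussian coefficients).** *Given $q,D$ and $R,\delta>0$, there are a rule of dimension $D$, an integer $k\ge1$, a uniform point $z\in\mathbb T^2$, and a vector $Z\sim\mathcal N(0,R^2I_{nD+1})$ independent of $w=kz$, such that for all $u$ with $|u|\le1$ and all $|h|\le1$,*

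$$\mathbb E\big|\phi_u(z+h/k)-\langle Z,X(w+h)\rangle\big|\le\delta .$$

*Proof.* Take a measurable map $Z_0:\mathbb T^2\to\mathbb R^{nD+1}$ with the stated Gaussian law. Choose a trigonometric polynomial $\vartheta$ with $\|\vartheta-Z_0\|_1\le\delta/4$, and then $k$ with $3\operatorname{Lip}(\vartheta)/k\le\delta/4$.

Split $\vartheta=(\vartheta_0,\dots,\vartheta_n)$ into the same blocks as $X$. Set $\theta_0=\vartheta_0$, $\theta_i=n^{-1/2}\vartheta_i$ and $T_i=kq^2M_i$. Then $\phi_u(z)=\langle\vartheta(z),X(kz)\rangle$.

Divide the torus into $k^2$ grid squares, and draw $z'$ afresh, uniformly in the square containing $z$. The point $kz$ is independent of that square. Hence $z'$ is uniform and independent of $w$, and we take $Z=Z_0(z')$. Since $|z+h/k-z'|\le3/k$, we have $\mathbb E|\vartheta(z+h/k)-Z|\le\delta/2$. Finally use $|X|\le\sqrt2$. ∎

**Proof of Proposition 1.** Take $D=1$, $\tau=10^{-5}$, $\varepsilon=1/300$, and $q$ as in Lemma 2. Apply Lemma 3 with $\delta=1/R=\tau^2$. Let $F=\operatorname{clip}\phi_u$, and suppose $\|u-F\|_2\le\tau$.

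Put $Y_h=\operatorname{clip}\langle Z,X(w+h)\rangle$. This variable is symmetric, and $\mathbb P(|Y_h|<1)\le1/R$. Hence

$$\operatorname{Var}F\ge1-1/R-2\delta-\delta^2,$$

and so $\operatorname{Var}u\ge\frac12$. By (1), there is $\eta\in(0,1]$ with $\omega_u(\eta)=\tau$. By Lemma 2, some fixed $h\in B_r$ satisfies $\mathbb E|\Delta_hX(w)|\ge\tau/600$.

Let $\varphi$ be the angle between $X=X(w)$ and $X'=X(w+h)$. Both vectors have first coordinate $1$, so Lagrange's identity gives $|X||X'|\sin\varphi\ge|X-X'|$. Thus $\varphi\ge|X-X'|/2$. Given $w$, the variables $\langle Z,X\rangle$ and $\langle Z,X'\rangle$ have opposite signs with probability $\varphi/\pi$. Therefore

$$\mathbb E|Y_h-Y_0|^2\ge4\Big(\frac\tau{1200\pi}-\frac2R\Big).$$

Replacing $Y_h,Y_0$ by $F(z+h/k),F(z)$ changes the left side by at most $8\delta$. Consequently

$$\|\Delta_{h/k}F\|_2^2\ge\frac\tau{1200}-16\tau^2>9\tau^2 .$$

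But $|h/k|\le\eta$, so $\|\Delta_{h/k}F\|_2\le\omega_u(\eta)+2\tau=3\tau$. This is a contradiction. ∎

**Proof of Proposition 2.** Take $\varepsilon=\tau^2$ and $q$ as in Lemma 2. Apply Lemma 3 with $\delta=\tau^2/(4\pi H)$ and with $R$ so large that $\exp(-2\pi^2R^2\varepsilon^2\tau^2)\le\tau^2$. Put $F=\mathrm e(j\phi_u)$, and recall that

$$\mathbb E\,\mathrm e(j\langle Z,x\rangle)=\exp(-2\pi^2j^2R^2|x|^2).$$

Since $|X|\ge1$, Lemma 3 gives $|\int F|\le2\tau^2$. If $\omega_u(1)<\tau$, then (1) yields $|\int uF|\le\tau+2\tau^2$, which suffices.

Otherwise choose $\eta\le1$ with $\omega_u(\eta)=\tau$. Let $c(h)=\int F(z+h/k)\overline{F(z)}\,dz$. For $h\in B_r$, Lemma 3 gives

$$|c(h)|\le\int\exp\big(-2\pi^2R^2|\Delta_hX(w)|^2\big)\,dw+\tau^2 .$$

By Lemma 2, the average of $|c|$ over $B_r$ is at most $143\tau^2$.

Let $\widetilde F$ be the average of $F(\cdot+h/k)$ over $h\in B_{r/2}$. The difference of two independent uniform points of $B_{r/2}$ lies in $B_r$ and has density at most $4/|B_r|$. Hence $\|\widetilde F\|_2^2\le572\tau^2$, and $|\int u\widetilde F|\le24\tau$. Moving the translations from $F$ to $u$ gives $|\int u(F-\widetilde F)|\le\omega_u(\eta)=\tau$. ∎

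## B Proof of Theorem 1

Fix $\sigma\in[0,1]$ and a policy $\pi$ in $\Gamma_\sigma$. Constants denoted by $C$ depend on neither. Let $K$ be convolution in $z$ with the law of $\sigma\zeta_0$. It is a self-adjoint contraction on $L^2$, and $\|Kf-f\|_2\le\omega_f(\sigma)$.

The lane $\ell(s_1)$ is determined by $\epsilon_0$ alone, so it is independent of $z_1$. Therefore $z_0,z_1,z_2$ are all uniform. Define

$$u(z)=\mathbb E[a_0\mid z_1=z],\qquad v(z)=\mathbb E[a_1\mid z_2=z].$$

For $t=0,1$, the density is $\mu_{t+1}(z,s)=\mathbb E[\rho(s-a_t)\mid z_{t+1}=z]\le1$. The affine pieces of $\rho$ give

$$\mu_1=\rho(s)-\gamma u(z)\ \text{ for }|s|\le1,\qquad\mu_2=\rho(s)-\alpha v(z)\ \text{ for }|s-10|\le1.\tag{2}$$

Theorem 1 follows from the case $\sigma=0$ of the next lemma.

**Lemma 4.** *There is $c_0>0$, independent of $\pi$ and $\sigma$, such that*

$$\sqrt{\mathcal E(\pi)}+\omega_u(\sigma)+\sigma\ge c_0.$$

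*Proof.* Let $Q_t$ and $V_t=\max_aQ_t$ be the optimal action-value and value functions against $\boldsymbol\mu^\pi$. Telescoping along a trajectory of $\pi$ gives

$$\mathcal E:=\mathcal E(\pi)=\sum_{t=0}^2\mathbb E\big[V_t(x_t)-Q_t(x_t,a_t)\big].\tag{3}$$

*Time 2.* By (2), $V_2=\lambda\alpha^{-1}\chi_1(s)v(z)$.

*Time 1.* Put $w_i=(Kv)\circ T_i$ and

$$g(z,s)=\chi_0(s)u(z)+\beta\sum_{i=1}^n\theta_i(z)\chi_i(s).$$

Since $\int\chi_1(s)\rho(s-a)\,ds=\alpha(4-a)$, on lane $i$ we have

$$Q_1=\lambda w_i(4-a)+\begin{cases}-\frac12a^2+(1+a)g,&i=0,\\-\frac12(a-g)^2,&i\ge1.\end{cases}$$

The maximizer is $a_1^*=\operatorname{clip}(g-\lambda w_i)$, so $|a_1^*-g|\le\lambda$. For $i\ge1$, clipping is inactive because $|g|\le\beta\Theta=\lambda$. Thus on lane $i$,

$$V_1=4\lambda w_i+\tfrac12\lambda^2w_i^2+R_i,$$

where $R_i=-\lambda\beta\theta_iw_i\chi_i$ for $i\ge1$. For $i=0$ we have $|R_0|\le2\chi_0$, because $|(1+a)g|\le2\chi_0$ on that lane.

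*Time 0.* Integrate $V_1$ against $\rho(s-a)$. Lane probabilities do not depend on $a$, so only the terms $R_i$ contribute any dependence on $a$. On their supports $\rho$ is affine. Up to a term independent of $a$, the integral equals

$$a\Big(\alpha\lambda\beta\sum_{i=1}^n\theta_iw_i-\gamma\int R_0\,ds\Big).$$

Write $Lf=\sum_{i\ge1}\theta_i\,f\circ T_i$, so that $\phi_u=\theta_0+Lu$ and $\|L\|_{2\to2}\le\Theta$. On the initial lane, up to a term independent of $a$,

$$Q_0=\kappa\big(ab(z)-\tfrac12a^2\big),\qquad b=\theta_0+K\Big(L(Kv/p)-\frac\gamma\kappa\int R_0\,ds\Big).\tag{4}$$

*Approximate optimality.* Strong concavity and (3) give

$$\mathbb E|a_0-\operatorname{clip}b(z_0)|^2\le2\mathcal E/\kappa,\qquad\mathbb E|a_1-a_1^*|^2\le2\mathcal E .$$

Conditioning the first inequality on $z_1$ yields

$$\|u-K\operatorname{clip}b\|_2\le\sqrt{2\mathcal E/\kappa}.\tag{5}$$

When $\chi_0(s_1)\ne0$, we have $z_2=z_1+\sigma\zeta_1$. By (2), it follows that

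$$\mathbb E[\chi_0(s_1)u(z_1)\mid z_2]=K(pu-\gamma u^2)(z_2).$$

The rest of $g$ is bounded by $\lambda$. Also $|a_1^*-g|\le\lambda$ and $\gamma\le\lambda$. Conditioning the second inequality on $z_2$ therefore yields

$$\|v-pKu\|_2\le3\lambda+\sqrt{2\mathcal E}.\tag{6}$$

*Conclusion.* Let $\delta=\sqrt{\mathcal E}+\omega_u(\sigma)+\sigma$. The $\theta_i$ are Lipschitz and the $T_i$ are linear, so $\omega_{Lu}(\sigma)$ and $\omega_{\operatorname{clip}\phi_u}(\sigma)$ are at most $C\delta$. By (6), $\|Kv/p-u\|_2\le3\lambda/p+C\delta$. Then (4) gives

$$\|b-\phi_u\|_2\le\frac{3\lambda\Theta}p+\frac{2\gamma}\kappa+C\delta=\frac{\tau_0}2+C\delta .$$

Together with (5), this gives $\|u-\operatorname{clip}\phi_u\|_2\le\tau_0/2+C\delta$. Proposition 1 forces $\delta\ge\tau_0/(2C)$. ∎

**Details for Remark 2.** Add a frozen coordinate $y$, uniform on $[0,1]$. By (3), the exploitability is the average over $y$ of exploitabilities in $\Gamma_0$, so the lower bound persists.

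Embed $(z,y)$ in $\mathbb R^3$ using cylindrical coordinates. Take angle $2\pi z^{(1)}$, height $\sqrt{1+y}\sin2\pi z^{(2)}$, and half the squared radius equal to $2+\sqrt{1+y}\cos2\pi z^{(2)}$. The Jacobian is constant, so densities change by a constant factor, which we absorb into the rewards.

Finally translate $s_t$ by $10(n+1)t$. Different times now occupy disjoint compact sets, so one reward serves for all times. Extend the drift and reward smoothly outside these sets, which no policy can leave.

## C Proof of Theorem 2

**Ingredients.** Choose a smooth probability density $\varrho\ge\varepsilon$ on $\mathbb T$ with mass at least $1-\varepsilon$ on $[-\varepsilon,\varepsilon]$. Put $\bar m=\max\varrho\ge1$. Choose a smooth $f:\mathbb T\to[0,1]$ equal to $1$ on $[-\varepsilon,\varepsilon]$, with $\int f\le3\varepsilon$. Take $H\ge1$ with $\sum_{|j|>H}|\hat f(j)|\le\varepsilon$, and define the unit vector

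$$\psi(s)=H^{-1/2}(\cos2\pi js,\ \sin2\pi js)_{j=1}^H\in\mathbb R^{2H}.$$

Use the rule of Proposition 2 with $D=2H$ and $25\tau=\varepsilon(2H)^{-3/2}$.

**The game.** States are $(z,s,y)\in\mathbb T^2\times\mathbb T\times[-\bar m,\bar m]$, and $\mu_0$ is uniform. The first transition keeps $z$, adds $a_0$ and a noise of density $\varrho$ to $s$, and draws $y$ uniformly from $[0,1]$.

The second transition ignores the action. Let $m$ be the density at the current state, projected onto $[\varepsilon,\bar m]$.

- With probability $1-\varepsilon$ the player *stays*. It keeps $(z,s)$ and draws $y$ uniformly from $[0,m]$.
- With probability $\varepsilon$ the player *moves*. It draws $i\in\{1,\dots,n\}$, a preimage $z'\in T_i^{-1}\{z\}$, and $s'\in\mathbb T$, each uniformly. It then draws $y'\in[-\bar m,\bar m]$ with density
$$\frac1{2\bar m}\Big(1+\operatorname{sgn}(y')\frac{\langle\theta_i(z'),\psi(s)\rangle}\Theta\Big).$$

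These kernels are Lipschitz in $(x,a,m)$ for $W_1$. The reward is

$$r_2=f\big(s-\Lambda(z,m)\big),\qquad\Lambda(z,m)=\theta_0(z)+n\Theta\Big(\frac{2\bar m}\varepsilon(m-1+\varepsilon)-1\Big).$$

**The population.** Under any policy, $\mu_1=m_1(z,s)1_{[0,1]}(y)$, where $m_1(z,\cdot)$ is a probability density with values in $[\varepsilon,\bar m]$. Put $u(z)=\int\psi(s)m_1(z,s)\,ds$, so that $|u|\le1$.

At time $2$, the players who stay have constant density $1-\varepsilon$ on the set $\mathcal S=\{0<y<m_1(z,s)\}$. For a mover with index $i$, the pair $(z',s)$ has density $m_1(T_iz',s)$. Hence on $\mathcal S$,

$$\mu_2(z,s,y)=1-\varepsilon+\frac\varepsilon{2\bar m}\Big(1+\frac{\phi_u(z)-\theta_0(z)}{n\Theta}\Big).$$

That is, $\Lambda(z,\mu_2)=\phi_u(z)$ on $\mathcal S$. Any player who stays, whether conforming or deviating, lands in $\mathcal S$ and receives $f(s_1-\phi_u(z_0))$. A deviator's densities are at most $\bar m/\varepsilon$ times those of the population, so they are bounded.

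**A good deviation.** Choose $a_0=\phi_u(z_0)-s_0$ modulo $1$. This earns at least $(1-\varepsilon)^2\ge1-2\varepsilon$.

**The population's payoff.** Let $c_j(z)=\int\mathrm e(js)m_1(z,s)\,ds$. Movers contribute at most $\varepsilon$, so

$$J(\pi,\boldsymbol\mu^\pi)\le\varepsilon+\sum_{j\in\mathbb Z}|\hat f(j)|\,\Big|\int c_j(z)\,\mathrm e(-j\phi_u(z))\,dz\Big| .$$

The term $j=0$ is at most $3\varepsilon$. The terms with $|j|>H$ sum to at most $\varepsilon$. For $1\le|j|\le H$, we have $c_j=\sqrt H\,(u_{2|j|-1}\pm iu_{2|j|})$. Proposition 2 bounds each of these $2H$ terms by $25\tau\sqrt{2H}$, so they sum to at most $\varepsilon$. The total is at most $6\varepsilon$. ∎

## D Proof of Proposition 3

Let $\bar m$ be the common density bound, and let $\varpi$ be a bounded modulus of continuity of the rewards in $m\in[0,\bar m]$.

Let $\mathcal O$ be the set of sequences $\nu=(\nu_t)$ of state-action laws generated by policies. It is described by linear constraints: $\nu_0$ has state marginal $\mu_0$, and $\nu_{t+1}$ has state marginal $\nu_tP_t$. Thus $\mathcal O$ is convex and weakly compact, and $J$ is affine in $\nu$. For flows with values in $[0,\bar m]$,

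$$|J(\nu,\boldsymbol G)-J(\nu,\boldsymbol G')|\le\bar m\sum_t\int\varpi(|G_t-G_t'|)\,dx .$$

Approximating $\boldsymbol G$ by continuous functions shows that $J$ is jointly continuous, for the weak topology in $\nu$ and the $L^1$ topology in $\boldsymbol G$. The Kakutani–Fan–Glicksberg theorem now gives the following fact.

**(F)** If $\nu\mapsto\boldsymbol G(\nu)$ is a continuous map into such flows, then some $\nu\in\mathcal O$ maximizes $J(\cdot,\boldsymbol G(\nu))$.

*Part 1.* With continuous transition densities, $\nu\mapsto\boldsymbol\mu^\nu$ is continuous into $L^1$ by bounded convergence. Apply (F).

*Part 2.* We use Minty's argument. For each $\nu'$, the set

$$C_{\nu'}=\{\nu:J(\nu,\boldsymbol\mu^{\nu'})\ge J(\nu',\boldsymbol\mu^{\nu'})\}$$

is closed. On the convex hull of finitely many $\nu'$, Kakutani's theorem gives an equilibrium of the restricted game. By monotonicity, it lies in each corresponding $C_{\nu'}$. Compactness then gives a point $\nu$ in all these sets.

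For any $\nu'$, put $\nu^s=\nu+s(\nu'-\nu)$ with $0<s\le1$. Membership in $C_{\nu^s}$ gives $J(\nu,\boldsymbol\mu^{\nu^s})\ge J(\nu',\boldsymbol\mu^{\nu^s})$. Let $s\downarrow0$.

*Part 3.* Put $r_0^0(x,a)=r_0(x,a,\mu_0(x))$. The last action affects no density, so choose it greedily and put $f_{N_T}=\max_ar_{N_T}$. The potential

$$\Phi(\nu)=\sum_{t<N_T}\int r_t^0\,d\nu_t+\sum_{t\ge1}\int\!\!\int_0^{\mu_t^\nu(x)}f_t(x,m)\,dm\,dx$$

is bounded, and

$$\Phi(\nu^s)-\Phi(\nu)\ge s\big[J(\nu',\boldsymbol\mu^\nu)-J(\nu,\boldsymbol\mu^\nu)\big]-2sN_T\varpi(s\bar m).$$

Any $\nu$ with $\Phi(\nu)\ge\sup\Phi-s^2$ therefore has exploitability at most $s+2N_T\varpi(s\bar m)$. Let $s\downarrow0$. ∎

## E Proofs of Corollary 1 and Theorem 3

In $\Gamma_\sigma$, the rewards have bounded slope in $m$, and every player's density is at most $1$. Hence $J(\pi,\cdot)$ is Lipschitz for $d_{L^1}$, uniformly in $\pi$ and $\sigma$. In particular,

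$$\mathcal E(\pi)\le\widehat{\mathcal E}(\pi,\boldsymbol G)+C\,d_{L^1}(\boldsymbol G,\boldsymbol\mu^\pi).\tag{7}$$

**Proof of Corollary 1.** We have just verified the first Lipschitz assumption. For the second, the bound $\|\rho(\cdot-a)-\rho(\cdot-a')\|_1\le\|\rho'\|_1|a-a'|$ gives

$$\|\mu_{t+1}^\pi-\mu_{t+1}^{\pi'}\|_1\le\|\mu_t^\pi-\mu_t^{\pi'}\|_1+\|\rho'\|_1\,d_\Pi(\pi,\pi').$$

Iterating proves part 1. Part 2 follows from (7) and Theorem 1.

For part 3, partition $\mathcal X$ into finitely many boxes of diameter at most $\delta$. Let $\boldsymbol G(\nu)$ be obtained by averaging $\boldsymbol\mu^\nu$ on each box. Box boundaries are null, so this map is continuous into $L^1$. It also satisfies $d_W(\boldsymbol G(\nu),\boldsymbol\mu^\nu)\le\delta$. Apply (F). ∎

**Proof of Theorem 3.** *Part 1.* Proposition 3(1) gives an equilibrium. By (3) and strict concavity, its actions are almost surely $\operatorname{clip}b(z_0)$, $\operatorname{clip}(g-\lambda w_\ell)$ and $0$.

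The operator $K$ maps functions bounded by $1$ to $C/\sigma$-Lipschitz functions. Each of $u$, $Kv$ and $b-\theta_0$ is the image under $K$ of a function bounded uniformly in $\sigma$. The three feedback maps are therefore $C/\sigma$-Lipschitz. Likewise, $\mu_1$ and $\mu_2$ are images under $K$ of functions that are bounded by $1$ and $\|\rho'\|_\infty$-Lipschitz in $s$.

*Part 2.* Take $\sigma_0=\min(1,c_0/4)$. For small $c$, (7) gives $\sqrt{\mathcal E(\pi)}\le c_0/4$. Lemma 4 then provides $|h|\le\sigma$ with $\|\Delta_hu\|_2\ge c_0/2$. Since $|\Delta_hu|\le2$, we get $\|\Delta_hu\|_1\ge c_0^2/8$. By (2),

$$\|\Delta_hG_1\|_1\ge\|\Delta_h\mu_1\|_1-2c\ge\gamma c_0^2/4-2c .$$

Also $u=K\int\chi(s)\bar a(\cdot,s)\,ds$, so $\|\Delta_h\bar a\|_1\ge\|\Delta_hu\|_1\ge c_0^2/8$. Taking $c\le\gamma c_0^2/12$ completes the proof. ∎
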